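# SHARP CONVERGENCE RATES FOR EULER DISCRETIZATION OF CONSTRAINED OPTIMAL CONTROL PROBLEMS WITH DISCONTINUOUS CONTROLS UNDER A GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the explicit Euler discretization of nonlinear optimal control problems with boundary conditions, mixed control-state constraints and first order pure state constraints. All assumptions concern the continuous problem: bounded and regular control sets, linear independence, controllability, an optimal control of bounded variation, and growth of order $q\ge2$ of the objective in $L^1$. Near active pure state constraints the control has to be piecewise Lipschitz, unless its non-Lipschitz components enter the dynamics affinely and the mixed constraints convexly. The discrete minimizers over a fixed neighborhood of the solution then converge with the sharp order $1/(q-1)$, uniformly for the state and in $L^1$ for the control. If there are no pure state constraints and controllability holds without moving switching times, the multipliers converge as well, and for $q=2$ bounded variation follows from the other assumptions. These conditions replace the discrete stability hypothesis of Gerdts and Kunkel, which we show to exclude jumps.

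*2020 Mathematics Subject Classification.* Primary: 49M25; Secondary: 49J15, 49K40.

*Key words and phrases.* Optimal control, Euler method, discontinuous control, growth condition, mixed constraints, state constraints.

## 1. Introduction

Optimal controls often jump, and direct methods are applied without knowing where. Error estimates for these methods are available mainly in two separate situations.

In the first, the optimal control is continuous. Under coercivity conditions, Malanowski et al. [14] obtain order one for Euler's method with mixed constraints. Dontchev and Hager [6] and Dontchev et al. [7] obtain order one in $L^2$ with first order state constraints, and Bonnans and Festa [2] reach this order in $L^\infty$.

In the second, the control appears linearly and ranges over a fixed convex set. Veliov [19] treats linear problems. For nonlinear systems with box constraints, Alt et al. [1] derive Hölder type estimates from a growth condition on the objective and improve the order under a stronger second order condition. Osmolovskii and Veliov [16] analyze Euler's method by metric subregularity when the end state is free. In that setting, Domínguez Corella and Veliov [5] obtain the exponent $1/(q-1)$ in $L^1$ for perturbed optimality systems from a growth condition of order $q$ on the derivative of the objective. See [12] for a survey.

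Gerdts and Kunkel [11] consider general nonlinear problems with boundary conditions and mixed constraints. They prove order $1/p$ in $L^p$ if the control and the constraint multiplier have bounded variation and certain discrete generalized Jacobians are uniformly invertible on a ball. They ask for assumptions that can be checked at the continuous solution, and they leave pure state constraints open. Their stability hypothesis in fact forces the control to be Lipschitz continuous, see Proposition 4.7.

We prove the following under the assumptions of Section 2, none of which involves a mesh.

- Growth of order $q$ gives order $1/(q-1)$ on arbitrary meshes (Theorem 4.4). Under the usual controllability condition no convexity is needed, and finitely many jumps may lie at junctions or on boundary arcs of first order state constraints. If the discontinuous components enter the dynamics affinely and the mixed constraints convexly, controllability may come from the switching times. This admits bang-bang controls with terminal constraints.
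- For the problem of [11], with its regularity conditions, $C^2$ data and bounded regular control sets, quadratic growth suffices. It implies bounded variation of the control, order $1/p$ for all variables in the norms of [11], and uniform order one for state and adjoint (Theorems 4.5 and 4.6).

We know of no earlier first order estimate for the control that permits jumps together with a nonconvex Hamiltonian or with pure state constraints. For continuous controls, the results in [2, 6, 7, 14] use stronger norms and are not superseded.

A comparison of optimal values yields only order $1/q$. We gain the remaining power from one transformation that makes all nearby discrete processes almost feasible and shifts their costs by almost the same amount. Playing growth against a perturbation with small Lipschitz constant is a known principle, see [3, Section 4.4]. The change of time goes back to Dubovitskii and Milyutin [8], and variations with jumps are standard for broken extremals [15]. Lemma 3.2 combines arguments of Filippov [10] and Robinson [17] with the Lyusternik–Graves iteration [9]. Deriving regularity by comparing a minimizer with its translates is familiar from elliptic problems [18].

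**Problem 1.** Let $T=[t_0,t_f]$, and let $J,\psi,f,c,s$ be twice continuously differentiable. Among all *processes* $w=(x,u)\in W^{1,\infty}(T,\mathbb R^{n_x})\times L^\infty(T,\mathbb R^{n_u})$, minimize $J(x(t_0),x(t_f))$ subject to
$$x'=f(t,x,u),\quad c(t,x,u)\le0\quad\text{a.e.},\qquad s(t,x)\le0\ \text{ on }T,\qquad\psi(x(t_0),x(t_f))=0\in\mathbb R^{n_\psi}.$$

Inequalities and positive parts $(\cdot)_+$ are taken componentwise. We write $J(x)$ and $\psi(x)$ for the endpoint functions and put $\|w\|:=\|x\|_\infty+\|u\|_1$. Constants $C$, and those in $O(\cdot)$, do not depend on the mesh.

Section 2 states the assumptions and solves the linearized constraints. Section 3 introduces the discrete problem and an error bound. Section 4 proves consistency, stability and convergence, and Section 5 gives examples.

## 2. The continuous problem

Fix a feasible process $w_*=(x_*,u_*)$ and put $d(w):=\|w-w_*\|$. We abbreviate $g[t]:=g(t,x_*(t),u_*(t))$ and
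$$g'[t](\tau,y,v):=g_t[t]\tau(t)+g_x[t]y(t)+g_u[t]v(t),$$
omitting $\tau$ if it vanishes. The derivatives of $J$ and $\psi$ at $x_*$ in direction $y$ are $J'y$ and $\psi'y$. Let
$$I_\alpha(t):=\{j:c_j[t]\ge-\alpha\},\qquad K_\alpha(t):=\{j:s_j[t]\ge-\alpha\}.$$
The *contact set* consists of all $t$ with $K_0(t)\neq\emptyset$.

**(A1) Control sets.** For some $\varepsilon_0>0$, the set of $(t,x,u)$ with $|x-x_*(t)|\le\varepsilon_0$ and $c(t,x,u)\le\varepsilon_0$ is bounded. At each point $(t,x_*(t),u)$ with $c\le0$, some $v$ satisfies $c_{j,u}v<0$ for all active $j$.

**(A2) Linear independence.** We have $s[t_0]<0$. For some $\alpha,\beta_0>0$ and almost all $t$, the matrix $M(t)$ with rows $c_{j,u}[t]$, $j\in I_{2\alpha}(t)$, and $s_{j,x}[t]f_u[t]$, $j\in K_{2\alpha}(t)$, satisfies $|M(t)^\top\zeta|\ge\beta_0|\zeta|$ for all $\zeta$.

**(A3) Growth.** There are $q\ge2$ and $\kappa>0$ such that $J(x)\ge J(x_*)+\kappa\,d(w)^q$ for all feasible $w$ with $d(w)$ sufficiently small.

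**(A4) Variation.** The control $u_*$ has bounded variation.

By (A1) and compactness there is $\beta>0$ with the following property. At each point $(t,x,u)$ with $|x-x_*(t)|\le\beta$ and $c\le\beta$, some $v$ satisfies
$$|v|\le1,\qquad c_{j,u}v\le-\beta\quad\text{for all }j\text{ with }c_j\ge-\beta.\tag{1}$$

Let $\tau$ be a scalar Lipschitz function with $\tau(t_0)=\tau(t_f)=0$, let $r,a\in L^\infty$, and let $b$ be a constant vector. We consider the linear system
$$y'=f'[t](\tau,y,v)+\tau'f[t]+r,\tag{2}$$
$$c_j'[t](\tau,y,v)=a_j(t),\qquad j\in I_\alpha(t),\tag{3}$$
$$s_j'[t](\tau,y)=b_j,\qquad j\in K_\alpha(t).\tag{4}$$
A solution $(y,v)\in W^{1,\infty}\times L^\infty$ with $\tau,r,a,b$ all zero is called *homogeneous*. One of the following two conditions will be required.

**(C1) Controllability.** The values $\psi'y$ of the homogeneous solutions fill $\mathbb R^{n_\psi}$. In a neighborhood of the contact set, $u_*$ is piecewise Lipschitz with finitely many break points.

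**(C2) Controllability with switching times.** The control splits as $u=(u^A,u^B)$, where either part may be void, $f$ is affine in $u^A$, each $c_j$ is convex in $u^A$, and $u_*^B$ is Lipschitz. There are finitely many $\theta_k\in(t_0,t_f)$ with $s[\theta_k]<0$ such that the values $\psi'y$ fill $\mathbb R^{n_\psi}$ when homogeneous solutions are allowed to jump at $\theta_k$ by arbitrary multiples of
$$[f]_k:=f[\theta_k+]-f[\theta_k-].$$

Without pure state constraints, (A2) and (C1) are the two regularity conditions of [11, Section 2], up to the value of $\alpha$.

All conditions persist when $\alpha$ is decreased. We may therefore assume that the relatively open set
$$\Omega:=\{t:K_{2\alpha}(t)=\emptyset\}$$
contains $t_0$ and all $\theta_k$, and that the neighborhood in (C1) contains all $t$ with $K_{3\alpha}(t)\ne\emptyset$.

**Lemma 2.1.** *Let (A2) hold. There is a linear map that assigns to $(\tau,r,a,b)$ a solution of (2)–(4) with $y(t_0)=0$ and*
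$$\|y\|_\infty\le CB,\qquad|v(t)|\le C\big(B+|a(t)|+\mathbf 1_{T\setminus\Omega}(t)\,(|r(t)|+|\tau'(t)|)\big),$$
*where $B:=\|\tau'\|_1+\|r\|_1+\|a\|_1+|b|$.*

*Proof.* By (2), the function $\chi_j:=s_j'[t](\tau,y)$ satisfies
$$\chi_j'=s_{j,x}[t]f_u[t]v+L_j(t)(\tau,\tau',y,r)$$
with a linear form $L_j(t)$ that is bounded in $t$. Only finitely many components of $\{s_j[t]>-2\alpha\}$ meet $\{s_j[t]\ge-\alpha\}$. Each of them begins with an interval $(t^-,t^-+\ell)$ on which $s_j[t]<-\alpha$. Prescribe $\chi_j'=(b_j-\chi_j(t^-))/\ell$ on this interval and $\chi_j'=0$ on the rest of the component. This enforces (4).

Let $v(t)$ be the solution of least norm of these equations and (3). By (A2) it depends linearly, with bounded measurable coefficients, on the data, on $y(t)$, and on finitely many earlier values of $y$. The terms $r(t)$ and $\tau'(t)$ occur only for $t\notin\Omega$. Insert this feedback into (2), integrate forward, and apply Gronwall's lemma. ∎

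**Lemma 2.2.** *Let (A2) hold, together with (C1) or with (A4) and (C2). There is $\alpha'\in(0,\alpha]$ such that for every $\zeta\in\mathbb R^{n_\psi}$:*

*(i) System (2)–(4) with $r,a,b=0$ has a solution $(\tau,y,v)$ that is linear in $\zeta$ and satisfies $\psi'y=\zeta$. Under (C1), $\tau=0$.*

*(ii) There is $(y,v)\in W^{1,\infty}\times L^\infty$ with $y'=f'[t](y,v)$, $\psi'y=\zeta$, and*
$$c_j'[t](y,v)\le-1\quad(j\in I_{\alpha'}(t)),\qquad s_{j,x}[t]y\le-1\quad(j\in K_\alpha(t)).$$

*Proof.* Linearity in (i) is obtained by solving for a basis. Under (C1), assertion (i) is the assumption. For (ii), take the solution from Lemma 2.1 with $\tau=0$, $r=0$, $a_j=b_j=-1$, and add a homogeneous solution.

Now assume (C2). Let $y^k$ solve the feedback system of Lemma 2.1 with zero data, $y^k(t_0)=0$, and the jump $[f]_k$ at $\theta_k$. By (C2), the vectors $\psi'y^k$ and the values $\psi'y$ of the homogeneous solutions span $\mathbb R^{n_\psi}$.

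Suppose that $r^\epsilon$ is supported in $[\theta_k-\epsilon,\theta_k+\epsilon]\subset\Omega$, is bounded in $L^1$, and satisfies $\int r^\epsilon\to\pm[f]_k$ as $\epsilon\to0$. The solution with data $(0,r^\epsilon,0,0)$ has $y(\theta_k+\epsilon)=\int r^\epsilon+O(\epsilon)$. Hence the solution with data $(0,r^\epsilon,a,0)$ satisfies
$$|\psi'y\mp\psi'y^k|\le C\|a\|_1+o(1).\tag{5}$$

For (i), let $\tau$ be the hat function on $[\theta_k-\epsilon,\theta_k+\epsilon]$ with $\tau(\theta_k)=-1$. Its contribution to (2)–(4) equals that of the data $r^\epsilon=\tau'f[t]+f_t[t]\tau$ and $a=-c_t[t]\tau$. By (5), $\psi'y^k$ lies in the closure of the subspace of attainable $\zeta$. This subspace is therefore $\mathbb R^{n_\psi}$.

For (ii), put $v^\pm:=\pm\epsilon^{-1}(u_*(\theta_k+)-u_*(\theta_k-))$, with $v^+$ restricted to $(\theta_k-\epsilon,\theta_k)$ and $v^-$ to $(\theta_k,\theta_k+\epsilon)$, and extend by zero. Only the $A$-components are nonzero. Thus $\int f_u[t]v^\pm\to\pm[f]_k$, and convexity gives, for $j\in I_{\alpha'}(t)$,
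$$\epsilon\,c_{j,u}[t]v^\pm\le c_j(t,x_*(t),u_*(t)+\epsilon v^\pm)-c_j[t]\le\alpha'+o(1).$$
Apply Lemma 2.1 with $r=f_u[t]v^\pm$, with $a_j=-(c_{j,u}[t]v^\pm)_+$ for $j\in I_{\alpha'}(t)$, and with all other data zero. Then $(y,v+v^\pm)$ satisfies the differential equation in (ii), and the inequalities with $0$ in place of $-1$. By (5), $\psi'y$ is within $C\alpha'+o(1)$ of $\pm\psi'y^k$.

A finite set that positively spans $\mathbb R^{n_\psi}$ keeps this property under small perturbations. For small $\alpha'$ and $\epsilon$, nonnegative combinations of these pairs and of homogeneous solutions therefore attain every $\zeta$. Adding the solution with $a_j=b_j=-1$ proves (ii). ∎

## 3. The discretized problem

Let $\mathbb G=\{t_0<\dots<t_N=t_f\}$ be any mesh, with cells $T_i=[t_i,t_{i+1})$ of length $h_i$, and let $h=\max_ih_i$. A process is *discrete* if on each cell $x$ is affine and $u$ is constant.

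**Problem 2.** Among all discrete processes $w_h=(x_h,u_h)$, minimize $J(x_h)$ subject to $\psi(x_h)=0$, to $s(t,x_h(t))\le0$ for $t\in\mathbb G$, and to
$$x_h'=f(t_i,x_h(t_i),u_h(t_i))\ \text{ on }T_i,\qquad c(t_i,x_h(t_i),u_h(t_i))\le0,\qquad i=0,\dots,N-1.$$

Put $\pi(t):=t_i$ on $T_i$. Let $Q_h$ denote piecewise affine interpolation and $P_h$ averaging over cells. To treat both problems at once, we let $h=0$ stand for Problem 1. In that case $\mathbb G=T$, and $\pi,Q_h,P_h$ are identities. In the next two lemmas, processes are discrete if $h>0$. Define
$$D(w):=x'-f(\pi,x\circ\pi,u),\qquad G(w):=c(\pi,x\circ\pi,u),$$
$$\rho_h(w):=\|D(w)\|_1+\|G(w)_+\|_1+\max_{t\in\mathbb G}|s(t,x(t))_+|+|\psi(x)|.$$

**Lemma 3.1.** *Let $w$ take values in a fixed bounded set. Let $(y,v)$ satisfy $y'=f'[t](y,v)+r$, $c_j'[t](y,v)\le0$ for $j\in I_{\alpha'}(t)$, and $\|y\|_\infty+\|v\|_\infty+\|r\|_1\le\mu\le1$. Put $w^+:=w+(Q_hy,P_hv)$ and $E:=\mu(d(w)+h+\mu)$. Then*
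$$\|D(w^+)-D(w)-P_hr\|_1\le CE,\qquad\|G(w^+)_+\|_1\le\|G(w)_+\|_1+CE.$$

**Lemma 3.2.** *Let (A1) and the assumptions of Lemma 2.2 hold. There is $\delta_0>0$ with the following property. If $0\le h\le\delta_0$, $d(w)\le\delta_0$, $\rho_h(w)\le\delta_0$ and $G(w)\le\delta_0$ a.e., then some process $\tilde w$ satisfies $\rho_h(\tilde w)=0$ and $\|\tilde w-w\|\le C\rho_h(w)$.*

Both lemmas are proved in Appendix A.

**Corollary 1.** *Let also (A3) hold. If $\delta_0$ is small enough, every process as in Lemma 3.2 with $h=0$ satisfies*
$$\kappa\,d(w)^q\le J(x)-J(x_*)+C\rho_0(w).$$

*Proof.* Apply (A3) to $\tilde w$. Both $J$ and $d^q$ are Lipschitz on bounded sets. ∎

## 4. Convergence analysis for discontinuous controls

Up to Theorem 4.4 we assume (A1)–(A4) and one of (C1), (C2), and we take $h>0$ small. For $g\in\{f,c\}$ and $t\in T_i$ put
$$\Delta_g(t):=g[t]-g(t_i,x_*(t_i),u_*(t))=O(h).$$

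Under (C2) let $\tau^0=0$. Under (C1), choose a nearest node for each interior break point of $u_*$. Let $t+\tau^0(t)$ be the piecewise affine map that fixes $t_0,t_f$ and sends these nodes to their break points. In both cases $\|\tau^0\|_{1,\infty}\le Ch$.

Apply Lemma 2.1 to $(\tau^0,\Delta_f,-\Delta_c,0)$ and add a solution from Lemma 2.2(i). We obtain a solution $(\tau,y,v)$ of (2)–(4) with
$$r=\Delta_f,\quad a=-\Delta_c,\quad b=0,\quad\psi'y=0,\qquad\|\tau\|_{1,\infty}+\|y\|_{1,\infty}+\|v\|_\infty\le C_0h.\tag{6}$$
Under (C1) we have $\tau=\tau^0$. The map $\phi(t):=t+\tau(t)$ is a bi-Lipschitz bijection of $T$. To each process $w$ we assign the process $\hat w$ defined by
$$\hat w\circ\phi=w+(y,v).\tag{7}$$
The triple $(\tau,y,v)$ depends on the mesh but not on $w$.

Extend $u_*$ by constants outside $T$ and put $\omega_i:=h+\operatorname{Var}(u_*;[t_i-C_0h,t_{i+1}+C_0h])$. Then
$$\sum_ih_i\omega_i\le\int_T\Big(h+\operatorname{Var}\big(u_*;[t-(C_0+1)h,\,t+(C_0+1)h]\big)\Big)dt\le Ch.\tag{8}$$

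**Lemma 4.1.** *Let $x,x',u$ be bounded by a fixed constant, and put*
$$e_i:=h+\operatorname*{ess\,sup}_{T_i}\big(|x-x_*|+|x'-x_*'|+|u-u_*|\big),\qquad\bar e:=h+\|x-x_*\|_\infty.$$
*For almost all $t\in T_i$,*
$$\phi'(t)\,\big(\hat x'-f(\cdot,\hat x,\hat u)\big)(\phi(t))=x'(t)-f(t_i,x(t_i),u(t))+O(he_i),\tag{9}$$
$$c(\cdot,\hat x,\hat u)_+(\phi(t))=c(t_i,x(t_i),u(t))_++O(he_i).\tag{10}$$
*Moreover, $|d(\hat w)-d(w)|\le Ch$, and for all $t\in T$,*
$$\begin{gathered}s(\cdot,\hat x)_+(\phi(t))=s(t,x(t))_++O(h\bar e),\\ \psi(\hat x)=\psi(x)+O(h\bar e),\qquad J(\hat x)=J(x)+J'y+O(h\bar e).\end{gathered}\tag{11}$$

*Proof.* Let $g\in\{f,c\}$ and $t\in T_i$. Taylor's formula and (6) give
$$g(t+\tau,x+y,u+v)=g(t,x,u)+g'[t](\tau,y,v)+O(he_i).$$
With $m:=x_*(t)-x_*(t_i)=O(h)$ we have $x(t)=x(t_i)+m+O(he_i)$. The function
$$(X,U)\mapsto g(t,X+m,U)-g(t_i,X,U)$$
has Lipschitz constant $O(h)$ on bounded sets and equals $\Delta_g(t)$ at $(x_*(t_i),u_*(t))$. Hence
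$$g(t+\tau,x+y,u+v)=g(t_i,x(t_i),u(t))+\Delta_g(t)+g'[t](\tau,y,v)+O(he_i).\tag{12}$$

The left side of (9) equals $x'+y'-(1+\tau')f(t+\tau,x+y,u+v)$. Thus (9) follows from (12), (2) and (6). For $j\in I_\alpha(t)$, component $j$ of (10) follows from (12) and (3). For $j\notin I_\alpha(t)$, the two values of $c_j$ differ by $O(h)$, and both are at most $-\alpha+Ce_i$. Either both positive parts vanish, or $e_i\ge\alpha/C$ and so $h=O(he_i)$. This proves (10).

The same distinction of cases, with (4), proves the assertion on $s$. The assertions on $\psi$ and $J$ follow from Taylor's formula, because $\phi$ fixes $t_0$ and $t_f$. Finally, $\|w_*\circ\phi-w_*\|\le Ch$ by (8). Substituting $\phi$ in the integral defining $d(\hat w)$ gives $|d(\hat w)-d(w)|\le Ch$. ∎

**Theorem 4.2 (Consistency).** *Problem 2 has a feasible process $\tilde w_h$ with*
$$d(\tilde w_h)\le Ch,\qquad J(\tilde x_h)\le J(x_*)-J'y+Ch^2.$$

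*Proof.* The process $w^\circ:=w_*\circ\phi-(y,v)$ is mapped to $w_*$ by (7). It satisfies $e_i\le C\omega_i$ and $\bar e\le Ch$, and the essential oscillation of $u^\circ$ on $T_i$ is at most $C\omega_i$. Write $g^i(u):=g(t_i,x^\circ(t_i),u)$. Lemma 4.1 yields, a.e. in $T_i$,
$$x^{\circ\prime}(t)=f^i(u^\circ(t))+O(h\omega_i),\qquad c^i(u^\circ(t))\le Ch\omega_i,\tag{13}$$
and also
$$s(t,x^\circ(t))\le Ch^2,\qquad\psi(x^\circ)=O(h^2),\qquad J(x^\circ)=J(x_*)-J'y+O(h^2).\tag{14}$$
We replace $u^\circ$ on each cell by a constant $\bar u_i$, in one of two ways.

*Averaged cells.* These are all cells under (C2), and the cells not contained in $\Omega$ under (C1). In the latter case put $u^B:=u$. By the choice of $\tau^0$, the interior of $\phi(T_i)$ then contains no break point, and $u_*$ is Lipschitz there. In both cases the essential oscillation of $u^{\circ B}$ on $T_i$ is $O(h)$.

Let $\bar u_i$ be the mean of $u^\circ$ over $T_i$. For $g\in\{f,c\}$,
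$$g^i(u^{\circ A}(t),\bar u_i^B)=g^i(u^\circ(t))+g^i_{u^B}(\bar u_i)\,(\bar u_i^B-u^{\circ B}(t))+O(h\omega_i).$$
The linear term has mean zero. Affinity and Jensen's inequality therefore give
$$f^i(\bar u_i)=P_hf^i(u^\circ)+O(h\omega_i),\qquad c^i(\bar u_i)\le Ch\omega_i.$$
We set $r_i:=0$.

*Sampled cells.* On the remaining cells, which occur only under (C1), let $\bar u_i:=u^\circ(\xi_i)$. Here $\xi_i\in T_i$ lies outside the null set on which the preceding estimates may fail. Then $c^i(\bar u_i)\le Ch\omega_i$ by (13). Put
$$r_i:=f^i(u^\circ(\xi_i))-P_hf^i(u^\circ)=O(\omega_i).$$
As a function of $\xi_i$, the vector $r_i$ has mean zero over $T_i$.

Let $\tilde r:=r_i$ on $T_i$ and $\bar w:=(Q_hx^\circ,\bar u)$. By (8) and (13),
$$d(\bar w)+\|\tilde r\|_1\le Ch,\qquad\|D(\bar w)+\tilde r\|_1+\|G(\bar w)_+\|_1\le Ch^2.\tag{15}$$

The function $\tilde r$ vanishes outside $\Omega$, and under (C2) it vanishes identically. By Lemmas 2.1 and 2.2(i), system (2)–(4) with data $(0,\tilde r,0,0)$ has a solution $(\tilde y,\tilde v)$ that is linear in $\tilde r$ and satisfies
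$$\psi'\tilde y=0,\qquad\|\tilde y\|_\infty+\|\tilde v\|_\infty\le C\|\tilde r\|_1\le Ch.$$
By linearity, $J'\tilde y=\sum_i\gamma_i^\top r_i$ with vectors $\gamma_i$ that do not depend on the sample points. Each $\gamma_i^\top r_i$ has mean zero, so it is nonpositive for a set of $\xi_i$ of positive measure. We choose $\xi_i$ in this set. Then $J'\tilde y\le0$.

Let $w^+:=\bar w+(Q_h\tilde y,P_h\tilde v)$. Lemma 3.1 and (15) give $\|D(w^+)\|_1+\|G(w^+)_+\|_1\le Ch^2$, and pointwise $G(w^+)\le Ch$. At a node $t$, the value $s_j(t,x^+(t))$ is at most $Ch^2$ for $j\in K_\alpha(t)$, by (14) and (4), and it is negative otherwise. By (14), also $\psi(x^+)=O(h^2)$ and
$$J(x^+)\le J(x_*)-J'y+Ch^2.$$
Thus $\rho_h(w^+)\le Ch^2$, and Lemma 3.2 provides $\tilde w_h$. ∎

Fix a sufficiently small $\delta\in(0,\delta_0)$. Let $\mathcal F_h$ be the set of feasible processes of Problem 2 with $d(w_h)\le\delta$.

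**Theorem 4.3 (Stability).** *Every $w_h\in\mathcal F_h$ satisfies*
$$\kappa\,d(w_h)^q\le J(x_h)-J(x_*)+J'y+Ch\,(d(w_h)+h).$$

*Proof.* Write $d:=d(w_h)$. By (A1), the functions $x_h,x_h',u_h$ are uniformly bounded, and
$$|x_h'-x_*'|\le C(h+|x_h-x_*|+|u_h-u_*|)\quad\text{a.e.}\tag{16}$$
The essential supremum of $|u_h-u_*|$ on $T_i$ exceeds its mean by at most $\omega_i$. Hence $\sum_ih_ie_i\le C(d+h)$ by (8).

On each cell, $s_j(t,x_h(t))$ has a bounded second derivative and is nonpositive at both ends. It is therefore at most $Ch^2$.

Lemma 4.1 now gives $\rho_0(\hat w_h)\le Ch(d+h)$ and $c(\cdot,\hat x_h,\hat u_h)\le Ch$. Since $q\ge2$, it also gives $d(\hat w_h)^q\ge d^q-Ch(d+h)$. Apply Corollary 1 to $\hat w_h$ and use (11). ∎

The term $J'y$ is of order $h$, but it cancels between the two theorems.

**Theorem 4.4 (Convergence).** *Let (A1)–(A4) and one of (C1), (C2) hold. There are $\delta,h_0,C>0$ such that, for every mesh with $h\le h_0$, the objective attains its minimum on $\mathcal F_h$. Every minimizer $w_h$ is a local minimizer of Problem 2 and satisfies*
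$$\|x_h-x_*\|_\infty+\|u_h-u_*\|_1\le Ch^{1/(q-1)},\tag{17}$$
$$\|x_h-x_*\|_{1,p}+\|u_h-u_*\|_p\le Ch^{1/(p(q-1))},\qquad1\le p<\infty.\tag{18}$$

*Proof.* The set $\mathcal F_h$ is compact and contains $\tilde w_h$. For a minimizer, Theorems 4.2 and 4.3 give
$$\kappa\,d(w_h)^q\le Ch\,(d(w_h)+h).$$
Either $d(w_h)\le h$, or $\kappa\,d(w_h)^{q-1}\le2Ch$. This proves (17). In particular $d(w_h)<\delta$ for small $h$, so $w_h$ is a local minimizer. The controls are uniformly bounded, so (18) follows from (16), (17) and interpolation between $L^1$ and $L^\infty$. ∎

We turn to the problem of [11], which has no pure state constraints. For $q=2$, assumption (A4) is then redundant under (C1).

**Theorem 4.5.** *Suppose that there are no pure state constraints and that (A1), (A2), (C1) hold, as well as (A3) with $q=2$. Then $u_*$ coincides a.e. with a function of bounded variation.*

*Proof.* Under (C1), Sections 2 and 3 do not use (A4). For small $\epsilon>0$ put
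$$\tau(t):=\pm\min\{\epsilon,\ (t-t_0)/2,\ (t_f-t)/2\}.$$
Then $|\tau'|\le1/2$ and $\|\tau'\|_1=2\epsilon$. Since $\Omega=T$, Lemma 2.1 and (C1) give a solution $(\tau,y,v)$ of (2), (3) with $r,a=0$, $\psi'y=0$ and $\|y\|_\infty+\|v\|_\infty\le C\epsilon$. Choose the sign so that $J'y\le0$.

Put $\phi(t):=t+\tau(t)$ and define $\hat w\circ\phi:=w_*+(y,v)$. Taylor's formula gives
$$x_*'+y'-(1+\tau')f(t+\tau,x_*+y,u_*+v)=O(\epsilon^2+\epsilon|\tau'|).$$
It also gives $c(\cdot,\hat x,\hat u)\le C\epsilon^2$, $\psi(\hat x)=O(\epsilon^2)$ and $J(\hat x)\le J(x_*)+C\epsilon^2$. Thus $\rho_0(\hat w)\le C\epsilon^2$. Moreover, $d(\hat w)\to0$ as $\epsilon\to0$, by continuity of translations in $L^1$.

Corollary 1 yields $d(\hat w)\le C\epsilon$, and therefore
$$\int_{t_0+2\epsilon}^{t_f-2\epsilon}|u_*(t\pm\epsilon)-u_*(t)|\,dt\le C\epsilon.$$
Letting $\epsilon\to0$ shows that the distributional derivative of $u_*$ is a finite measure on $(t_0,t_f)$. ∎

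Let $H:=\lambda^\top f+\eta^\top c$. We use the following multiplier rule, see [13] and [11, Section 2]. Without pure state constraints, a weak local minimizer satisfying (A2) and (C1) has multipliers $\lambda_*\in W^{1,\infty}$, $\eta_*\in L^\infty$ and $\sigma_*$ that solve, with $l_0=1$,
$$\begin{gathered}\lambda'=-H_x^\top,\qquad H_u=0,\qquad\eta\ge0,\qquad\eta^\top c=0,\\(-\lambda(t_0),\lambda(t_f))=\nabla(l_0J+\sigma^\top\psi).\end{gathered}\tag{19}$$
The Fritz John conditions of Problem 2 have the same form with $l_0\ge0$. There $\lambda_h$ is piecewise affine, $\eta_h$ is piecewise constant, and on $T_i$ all functions are evaluated at $(t_i,x_h(t_i),u_h(t_i),\lambda_h(t_{i+1}),\eta_h(t_i))$.

For $z=(x,u,\lambda,\eta,\sigma)$ put
$$\|z\|_{Z_p}:=\|x\|_{1,p}+\|u\|_p+\|\lambda\|_{1,p}+\|\eta\|_p+|\sigma|.$$

**Theorem 4.6.** *Suppose that there are no pure state constraints and that (A1)–(A3) and (C1) hold. If $q>2$, assume also (A4). For small $h$, every minimizer $w_h$ from Theorem 4.4 has multipliers with $l_0=1$. All such multipliers satisfy, for $1\le p<\infty$,*
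$$\|\lambda_h-\lambda_*\|_\infty+|\sigma_h-\sigma_*|\le Ch^{1/(q-1)},\qquad\|z_h-z_*\|_{Z_p}\le Ch^{1/(p(q-1))}.$$

*Proof.* By Theorem 4.5, (A4) holds in all cases. Take nontrivial Fritz John multipliers and put $\Lambda:=l_0+|\sigma_h|$. Multiplying $H_u=0$ by the vector in (1) gives $|\eta_h(t_i)|\le C|\lambda_h(t_{i+1})|$. The discrete Gronwall lemma then gives
$$\|\lambda_h\|_{1,\infty}+\|\eta_h\|_\infty\le C\Lambda.$$
In particular $\Lambda>0$.

Let $d:=d(w_h)$ and $e(t):=h+\|x_h-x_*\|_\infty+|u_h(t)-u_*(t)|$, so that $\|e\|_1\le C(d+h)$. Put
$$(\bar\lambda,\bar\eta,\bar\sigma):=(\lambda_h,\eta_h,\sigma_h)-l_0(\lambda_*,\eta_*,\sigma_*).$$
Subtracting the two versions of (19) yields
$$\begin{gathered}\bar\lambda'+f_x[t]^\top\bar\lambda+c_x[t]^\top\bar\eta=O(\Lambda e),\qquad f_u[t]^\top\bar\lambda+c_u[t]^\top\bar\eta=O(\Lambda e),\\(-\bar\lambda(t_0),\bar\lambda(t_f))=\psi'^\top\bar\sigma+O(\Lambda d).\end{gathered}\tag{20}$$
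If $j\notin I_\alpha(t)$, then $\eta_{*,j}(t)=0$, and $\eta_{h,j}(t)=0$ unless $e(t)\ge\alpha/C$. Hence $\bar\eta_j=O(\Lambda e)$ for these $j$.

By (C1), each unit vector $\zeta$ equals $\psi'y$ for a homogeneous solution $(y,v)$ bounded independently of $\zeta$. By (20) and (3),
$$(\bar\lambda^\top y)'=-\bar\eta^\top c'[t](y,v)+O(\Lambda e)=O(\Lambda e).$$
Integration gives $\bar\sigma^\top\zeta=O(\Lambda(d+h))$, that is, $|\bar\sigma|\le C\Lambda(d+h)$. Since $\Lambda\le l_0(1+|\sigma_*|)+|\bar\sigma|$, we get $\Lambda\le Cl_0$ for small $h$. Thus $l_0>0$, and we normalize to $l_0=1$.

Now (A2) and the second equation in (20) give $|\bar\eta|\le C(|\bar\lambda|+e)$. Gronwall's lemma yields $\|\bar\lambda\|_\infty\le C(d+h)$, and then $|\bar\lambda'|+|\bar\eta|\le C(e+d)$. The assertions follow from (17) and (18). ∎

It remains to compare our assumptions with those of [11]. There the discrete optimality system is written as $F_h(z_h)=0$. Complementarity is expressed as $\varphi(-c,\eta)=0$ with the Lipschitz continuous Fischer–Burmeister function $\varphi$, and the rows of $F_h$ are measured in $L^p$. The convergence theorem [11, Theorem 4.6] rests on the following inequality, derived in the proof of [11, Theorem 4.5]:
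$$\|z^1-z^2\|_{Z_p}\le C\|F_h(z^1)-F_h(z^2)\|_p.\tag{21}$$
Here $z^1,z^2$ range over a discrete $Z_p$-ball of fixed radius about the nodal interpolant of $z_*$. Coercivity is known to force continuity of the control, see the discussion in [4, Section 7]. Inequality (21) has the same effect.

**Proposition 4.7.** *If (21) holds for some $p\in[1,\infty)$ along a sequence of meshes with $h\to0$, then $u_*$ and $\eta_*$ coincide a.e. with Lipschitz functions.*

*Proof.* For $\nu=(u,\eta)$ put $\Gamma(t,\nu):=(f,-H_x^\top)$ and $\Psi(t,\nu):=(H_u^\top,\varphi(-c,\eta))$, evaluated at $(t,x_*(t),u,\lambda_*(t),\eta)$. Fix an interior time $t$, values $\nu^1,\nu^2$, and a small $\ell>0$. Choose nodes $t^-<t^m<t^+$ within $h$ of $t-\ell$, $t$, $t+\ell$.

Obtain $z^1$ from the interpolant by setting $\nu=\nu^1$ on $[t^-,t^m)$ and $\nu=\nu^2$ on $[t^m,t^+)$. Obtain $z^2$ from $z^1$ by exchanging these two values and adding to $(x,\lambda)$ a hat function. This function is supported in $[t^-,t^+]$ and has slope $\Gamma(t,\nu^2)-\Gamma(t,\nu^1)$ on $[t^-,t^m]$. Both points are within $O(\ell^{1/p})$ of the interpolant, so they lie in the ball.

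The difference $F_h(z^1)-F_h(z^2)$ vanishes outside $[t^-,t^+)$. Inside, its differential rows are $O(\ell+h/\ell)$, and its algebraic rows are $\pm(\Psi(t,\nu^1)-\Psi(t,\nu^2))+O(\ell)$. Divide (21) by $(t^+-t^-)^{1/p}$, let $h\to0$, and then let $\ell\to0$. This gives
$$|\nu^1-\nu^2|\le C|\Psi(t,\nu^1)-\Psi(t,\nu^2)|$$
with $C$ independent of $t,\nu^1,\nu^2$. For almost all $t,t'$, the function $\nu_*=(u_*,\eta_*)$ satisfies $\Psi(t,\nu_*(t))=0=\Psi(t',\nu_*(t'))$. Hence
$$|\nu_*(t)-\nu_*(t')|\le C|\Psi(t,\nu_*(t'))-\Psi(t',\nu_*(t'))|\le C|t-t'|.\qquad∎$$

**Remark 1.** This does not conflict with the discontinuous example in [11, Section 5], where the hypotheses are checked at the discrete solutions and not on a ball. That example violates linear independence near $t=0$ and is not covered here either.

## 5. Illustrations

All meshes in this section are uniform. Integral costs are converted to Mayer form by an additional state.

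**Example 1 (a nonconvex jump at a junction).** Let $g(u)=3u^2-2u^3$. Minimize
$$\int_{-1}^1\big(u^2(1-u)^2+t\,g(u)-(t_+)^3x\big)\,dt$$
subject to $x'=u$, $x(-1)=-1$, $x\le0$ and $-\frac14\le u\le\frac54$. Let $u_*=1$ for $t<0$ and $u_*=0$ for $t>0$. The control jumps where the boundary arc begins. The control bounds are inactive and the terminal state is free, and (A1), (A2), (A4) and (C1) hold.

For a feasible process let $S:=\{|u-u_*|>\frac34\}$. On the control set we have $0\le g\le1$, so $t(g(u)-g(u_*))\ge0$. On $S$ this term is at least $\frac34|t|$. Off $S$ we have $u^2(1-u)^2\ge\frac1{16}|u-u_*|^2$. The cost therefore exceeds that of $w_*$ by at least
$$\tfrac1{16}\int_{T\setminus S}|u-u_*|^2dt+\tfrac3{16}|S|^2,$$
which gives (A3) with $q=2$.

Theorem 4.4 yields $\|u_h-u_*\|_p\le Ch^{1/p}$. For odd $N$ the jump is the midpoint of a cell, and every discrete control has error at least $\frac12h^{1/p}$. Hence this order is sharp.

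If the state constraint and the term $(t_+)^3x$ are omitted, the assumptions still hold. Then every control that switches from $1$ to $0$ at a node in $(-\frac13,\frac13)$ is a discrete local minimizer. Thus Theorem 4.4 cannot hold for all local minimizers in $\mathcal F_h$.

**Example 2 (the exponent).** Let $q\ge2$ be an integer. Minimize
$$\int_0^1(t^{q-1}+t^2-x)\,u\,dt$$
subject to $x'=2t$, $x(1)=1$ and $0\le u\le1$. The cost equals $\int_0^1t^{q-1}u\,dt\ge\|u\|_1^q/q$. Thus $u_*=0$, and (A1)–(A4) and (C1) hold.

Euler's method gives $x_h(t_i)=t_i^2+h(1-t_i)$. Every discrete minimizer therefore has $u_h(t_i)=1$ whenever $t_i^{q-1}<h(1-t_i)$. The orders in (17) and (18) are attained.

**Example 3 (controllability).** Minimize $\int_0^1tu\,dt$ subject to
$$x'=2t+t(1-2t)u,\qquad x(0)=0,\quad x(1)=1,\qquad0\le u\le1.$$
Here $u_*=0$, and (A1)–(A4) hold with $q=2$. Since $t(1-2t)$ changes sign, Robinson's constraint qualification, which is assertion (ii) of Lemma 2.2, holds as well.

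The discrete terminal condition reads $\sum_ih\,t_i(1-2t_i)u_h(t_i)=h$. For $0<t_i<\frac12$, a unit of this sum costs $1/(1-2t_i)$, which increases with $i$. Cells with $t_i\ge\frac12$ add cost without increasing the sum. Every minimizer therefore fills the cells $i=1,2,\dots$ in order, and $\|u_h-u_*\|_1\sim\sqrt{2h}$. So (C1) and (C2) cannot be replaced by Robinson's condition.

## 6. Conclusion

Under (A1), (A2), (A4) and one of (C1), (C2), growth of order $q$ at the continuous solution gives convergence of order $1/(q-1)$ for Euler's method, in the presence of jumps and of first order state constraints. Without pure state constraints and under (A1), (A2) and (C1), quadratic growth replaces both the bounded variation assumption and the discrete stability hypothesis of [11].

Some cases are not treated. The control sets must be bounded, and (A3) typically fails on singular arcs. Convergence of the multipliers was proved only under (C1) and without pure state constraints.

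## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Put $m:=(\pi,x\circ\pi,u)$ and
$$e:=h+\mu+|x\circ\pi-x_*|+|u-u_*|,\qquad R:=\mu e+|y-y\circ\pi|.$$
Since $\|y-y\circ\pi\|_1\le h\|y'\|_1\le Ch\mu$, we have $\|R\|_1\le CE$. For $g\in\{f,c\}$ let
$$L_g:=g(m)+g_x(m)\,(y\circ\pi)+g_u(m)\,v=g(m)+g'[t](y,v)+O(R).$$
For $h>0$, the functions $m$ and $y\circ\pi$ are constant on cells. In both cases Taylor's formula therefore gives
$$g(\pi,x^+\circ\pi,u^+)=P_hL_g+O(\mu^2).$$
For $g=f$ this proves the first estimate, because $(Q_hy)'=P_hy'$.

For the second estimate it suffices to show $L_{c_j}\le c_j(m)_++CR$. If $j\in I_{\alpha'}(t)$, this follows from $c_j'[t](y,v)\le0$. Otherwise
$$L_{c_j}\le\min\{c_j(m)_++C\mu,\ -\alpha'+Ce\}.$$
Then either $L_{c_j}\le0$, or $e\ge\alpha'/C$ and hence $\mu\le CR$. ∎

*Proof of Lemma 3.2.* Let $U(t,x):=\{u:c(t,x,u)\le0\}$. There is $\varepsilon>0$ such that
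$$\operatorname{dist}(u,U(t,x))\le C|c(t,x,u)_+|\qquad\text{if }|x-x_*(t)|\le\varepsilon\text{ and }c(t,x,u)\le\varepsilon.\tag{22}$$
Indeed, put $\mu:=|c_+|$ and replace $u$ by $u+(2\mu/\beta)v$ with $v$ from (1). Components with $c_j\ge-\beta$ become at most $-\mu+C\mu^2$, and the others at most $-\beta+C\mu$.

*Step 1: dynamics and mixed constraints.* Write $\rho:=\rho_h(w)$ and start from $(x^0,u^0):=w$. Let $u^{k+1}(t)$ be a point of $U(\pi(t),x^k(\pi(t)))$ nearest to $u^k(t)$. Choose it measurably, and constant on cells if $h>0$. Put
$$x^{k+1}(t):=x(t_0)+\int_{t_0}^tf(\pi,x^k\circ\pi,u^{k+1}).$$
By (22), $\|u^1-u^0\|_1+\|x^1-x^0\|_\infty\le C\rho$, and for $k\ge1$,
$$|u^{k+1}-u^k|\le C|x^k-x^{k-1}|\circ\pi,\qquad|x^{k+1}-x^k|(t)\le C\int_{t_0}^t|x^k-x^{k-1}|\circ\pi.$$
Since $\pi(t)\le t$, induction gives $\|x^{k+1}-x^k\|_\infty\le\rho\,C^{k+1}/k!$. For small $\delta_0$, estimate (22) thus remains applicable at every step. The iterates converge to a process $\check w$ with
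$$D(\check w)=0,\qquad G(\check w)\le0,\qquad\|\check w-w\|\le C\rho,\qquad\check\rho:=\rho_h(\check w)\le C\rho.$$

*Step 2: boundary conditions and state constraints.* Take solutions from Lemma 2.2(ii) for the vertices of $[-1,1]^{n_\psi}$. A suitable convex combination, multiplied by $\check\rho$, gives $(y,v)$ with $\|y\|_\infty+\|v\|_\infty\le C\rho$ and
$$y'=f'[t](y,v),\qquad\psi'y=-\psi(\check x),$$
$$c_j'[t](y,v)\le0\quad(j\in I_{\alpha'}(t)),\qquad s_{j,x}[t]y\le-\check\rho\quad(j\in K_\alpha(t)).$$
Let $w^+:=\check w+(Q_hy,P_hv)$. Apply Lemma 3.1 to $D$ and $G$, and Taylor's formula to $\psi$ and to $s_j$ for $j\in K_\alpha(t)$. The other components of $s$ stay negative. We obtain
$$\|w^+-w\|\le C\rho,\qquad G(w^+)\le C\rho,\qquad\rho_h(w^+)\le C\rho\,(d(w)+h+\rho).$$

*Step 3: iteration.* For small $\delta_0$ the last bound is at most $\rho/2$. Repeat Steps 1 and 2. The residuals decrease geometrically and the total displacement is at most $2C\rho$, so the smallness conditions needed in both steps persist. The iterates are uniformly bounded and converge in $\|\cdot\|$. Passing to the limit in the integrated differential equation and in the constraints gives the required process $\tilde w$. ∎
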